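# Phase Noise and Nonsmooth Averaging of Every Order, with Application to Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much phase noise makes higher-order averaging valid for nonsmooth systems. We study $\dot x=\epsilon f(x,\theta,\epsilon)$, where the phase $\theta$ is initially uniform, rotates at unit speed, and diffuses with coefficient $\kappa\le1$. The averages of order below $r\ge2$ are assumed to vanish. The function $f$ is bounded and has enough bounded Lipschitz derivatives for the $r$-th average to be bounded and measurable; for $r=2$, Lipschitz continuity suffices. We prove that the trajectories of all such systems approach Filippov solutions of the averaged system, in probability and over times of order $\epsilon^{-r}$, if and only if
$$\epsilon^{r-1}\ll\kappa\ll\epsilon^{r-2}.$$
No piecewise smoothness, transversality or ellipticity is assumed. In this range, with high probability, one noise sample works for all initial states in a ball. Replaying it gives a periodic system that inherits practical stability from an asymptotically stable average. For one-sided Lipschitz averages, we find the exact worst-case order of the error. We apply the theory to multivariable extremum seeking with locally Lipschitz objectives, and exhibit a convex objective on which the same controller fails below the noise threshold.

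## 1. Introduction

### 1.1 Higher-order averaging with and without smoothness

Averaging replaces a periodically forced system by an autonomous one [18]. We consider the canonical form
$$\dot x=\epsilon f(x,\theta(t),\epsilon),\qquad x\in\mathbb R^n,\quad 0<\epsilon\ll1,\tag{1.1}$$
where $f$ is $2\pi$-periodic in $\theta$. Classically, $\theta(t)=t$. In many control applications the first $r-1$ averages vanish by design. The state then moves appreciably only over times of order $\epsilon^{-r}$, and for smooth $f$ it follows the $r$-th average [12, 15, 18].

That average contains $r-1$ derivatives of $f$. It can therefore be discontinuous when $f$ has kinks. Rampazzo and Sussmann [16] and Feleqi and Rampazzo [7] describe commutators of nonsmooth flows by set-valued brackets. Llibre, Mereu and Novaes [13] find periodic orbits of piecewise smooth systems under a crossing hypothesis. Abdelfattah, Eisa and Stechlinski [1] compute the second-order average of a piecewise smooth system by lexicographic differentiation and interpret it in Filippov's sense. They prove error bounds for $t=O(1/\epsilon)$. Their paper is our starting point.

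### 1.2 Extremum seeking for nonsmooth objectives

Control-affine extremum seeking control (ESC) produces a gradient flow as a second-order average [6, 15, 19]. For locally Lipschitz objectives, Suttner [20] uses Lie bracket approximations in random directions. Williams [21] points out that a periodic dither explores only a curve. He uses rationally independent frequencies and matched demodulation to obtain the gradient of a smoothed objective. In [1], the second-order averages of three scalar laws are identified as generalized gradient systems.

### 1.3 Motivation and contributions

**Motivation 1. The time scale.** If the first average vanishes, the state moves by only $O(\epsilon)$ in time $O(1/\epsilon)$. Transferring stability requires an approximation on the longer scale $\epsilon^{-r}$.

**Motivation 2. Sliding.** Near an attracting kink, the dither carries the state across the kink in every period. The side on which the state lies is then correlated with the phase. This can create a drift outside the Filippov set, as Section 4.3 shows.

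**Motivation 3. Real oscillators.** The phase of a free-running oscillator diffuses [5]. The standard model is
$$\theta(t)=\theta_0+t+\sqrt{2\kappa}\,B(t),\qquad 0\le\kappa\le1,\tag{1.2}$$
where $B$ is a scalar Brownian motion. We ask whether this one noise can remove the harmful correlation while leaving a deterministic limit.

**Contributions.** Take $\theta_0$ uniform and put $\nu=\kappa\epsilon^{2-r}$. Under the boundedness, regularity and vanishing assumptions (A1)–(A3) of Section 4, we obtain the following results.

- If $\epsilon\ll\nu\ll1$, then with probability at least $1-e^{-c/\nu}$ all trajectories from a ball stay near Filippov solutions of the $r$-th average for times of order $\epsilon^{-r}$ (Theorem 4.4). Outside this range, a single explicit system violates the approximation (Theorem 4.8).
- In the same range, if one noise sample is replayed periodically, asymptotic stability of the average gives practical stability for all time, with high probability (Theorem 4.5).
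- For one-sided Lipschitz averages and $\nu\le1$, the worst-case root-mean-square error has exact order $\sqrt\nu+\epsilon/(\epsilon+\nu)$ (Theorems 4.6 and 4.8).
- Section 5 applies these results to a bounded-update ESC law in any dimension.

Two earlier works are closest in spirit. Buckdahn, Ouknine and Quincampoix [2] show that vanishing nondegenerate additive noise yields Filippov solutions of a fixed discontinuous equation. Jeffrey and Simpson [9] find that enough additive noise suppresses the non-Filippov sliding of a smoothed switch. Here the noise acts only on the phase, the discontinuous field arises only in the limit, and its discontinuity set is unrestricted. Our proof uses the Feynman–Kac method for exponential estimates [11, 22], Davies' exponential weights [4], and correctors as in stochastic averaging [10].

## 2. Preliminaries

Write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\langle h\rangle$ be the mean of $h$ over $\theta\in\mathbb T$. The Jacobian in $x$ is $D$, the closed ball of radius $R$ about the origin is $B_R$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Constants $c,C>0$, including those in $O(\cdot)$, do not depend on $\epsilon$ or $\kappa$.

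### 2.1 Filippov solutions and generalized derivatives

Let $g\in L^\infty(\mathbb R^n;\mathbb R^n)$. Let $G^a(x)$ be the closed convex hull of the essential range of $g$ on the ball of radius $a$ about $x$, and put $G(x)=\bigcap_{a>0}G^a(x)$. A *Filippov solution* of $\dot z=g(z)$ is an absolutely continuous path with $\dot z\in G(z)$ almost everywhere [8].

The map $G$ ignores null sets. A lexicographic derivative equals the Jacobian at points of differentiability, so formulas using either give the same Filippov system. If $g=\nabla J$ with $J$ Lipschitz, then $G$ is Clarke's generalized gradient $\partial_CJ$ [3, Theorem 2.5.1].

**Definition 2.1.** A continuous path $X$ on an interval is an *$a$-solution* if there is a measurable $v(s)\in G^a(X_s)$ such that
$$\Big|X_s-X_{s'}-\int_{s'}^sv\Big|\le a\qquad\text{for all }s'\le s.$$

Concatenating $m$ such paths gives an $ma$-solution. We also need the following standard compactness property.

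**Lemma 2.2.** *Let $X^k$ be $a_k$-solutions on $[0,T]$ that meet a fixed ball, with $a_k\to0$. Then a subsequence converges uniformly to a Filippov solution.*

*Proof.* The paths $X^k_0+\int_0^sv^k$ are bounded and equi-Lipschitz. Along a subsequence, $X^k\to z$ uniformly and $v^k\rightharpoonup\dot z$ in $L^2$. For each $a>0$ and all large $k$, we have $v^k(s)\in G^a(z(s))$. These sets are closed and convex, so Mazur's lemma gives $\dot z(s)\in G^a(z(s))$ almost everywhere. Let $a\to0$. ∎

### 2.2 Phase noise and slow time

Unless stated otherwise, $\theta_0$ is uniform on $\mathbb T$ and independent of $B$. Fix $r\ge2$ and set
$$s=\epsilon^rt,\qquad \nu=\kappa\epsilon^{2-r},\qquad F=\epsilon^{1-r}f.$$
Then (1.1)–(1.2) become
$$dX=F(X,\Theta)\,ds,\qquad d\Theta=\epsilon^{-r}ds+\epsilon^{-1}\sqrt{2\nu}\,dW,\tag{2.1}$$
where $W$ is a Brownian motion. We write $X_s(x)$ for the solution starting at $x$. The generator is
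$$\mathcal L=\mathcal D+\nu\epsilon^{-2}\partial_\theta^2,\qquad \mathcal D=\epsilon^{-r}\partial_\theta+F\cdot\nabla .$$

For a function $w$ on $\mathbb T$, define $\hat w(\theta)=\int_0^\infty e^{-y}w(\theta-\kappa y)\,dy$. Then $|\hat w-w|\le\kappa\operatorname{Lip}(w)$. If $w\in C^1$, integration by parts gives $\hat w+\kappa\hat w'=w$, so
$$\hat w'+\kappa\hat w''=w'.\tag{2.2}$$

We use two standard facts [17]. First, an $\mathbb R^n$-valued martingale $M=\sqrt{2\nu}\int\sigma\,dW$ with $|\sigma|\le b$ satisfies
$$P\Big(\sup_{s\le\tau}|M_s|\ge a\Big)\le2n\exp\Big(-\frac{a^2}{4n\nu b^2\tau}\Big).\tag{2.3}$$
The second is Kolmogorov's criterion. Suppose a continuous random field on a box in $\mathbb R^m$ satisfies $\|Z(y)-Z(y')\|_p\le K|y-y'|^\alpha$. Then its Hölder seminorm of any exponent $\gamma<\alpha-m/p$ has $L^p$ norm at most $CK$.

## 3. Nonsmooth analysis: a weighted estimate for a diffusing phase

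The next estimate controls time integrals of functions with zero phase mean. The bound does not involve their modulus of continuity, so it can be applied to mollified derivatives of a Lipschitz field.

**Proposition 3.1.** *Consider (2.1) on $\mathbb R^d\times\mathbb T$, with $\nu>0$ and any bounded Lipschitz $F$. Let $\Phi$ be Lipschitz, and suppose that almost everywhere*
$$|\partial_\theta\Phi|\le A\epsilon,\qquad \mathcal D\Phi-\tfrac12\operatorname{div}F\le\epsilon^{-1}q+A,\qquad |q|\le A,\qquad\langle q\rangle=0.\tag{3.1}$$
*Let $h(s,x,\theta)$ and $h_*(s,x)$ be bounded and Lipschitz, with $\langle h\rangle=0$ and $|h|\le h_*$. Put $V=\epsilon^{-1}h-2\nu^{-1}h_*^2$. For continuous $\psi\ge0$, define*
$$v(x,\theta)=E_{x,\theta}\Big[\exp\Big(\int_0^SV(s,X_s,\Theta_s)\,ds+\Phi(X_S,\Theta_S)-\Phi(x,\theta)\Big)\psi(X_S,\Theta_S)\Big].$$
*Then, with norms in $L^2(\mathbb R^d\times\mathbb T)$,*
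$$\|v\|\le\exp\big(S(2A^2/\nu+A+A^2\nu)\big)\|\psi\|.$$

*Proof.* First let all data be smooth and let $\psi$ have compact support. Let $v(s,\cdot)$ be the same expectation started at time $s$. It is smooth, has compact support because $F$ is bounded, and solves
$$-\partial_sv=\mathcal Dv+(\mathcal D\Phi+V)v+\nu\epsilon^{-2}(\partial_\theta+\partial_\theta\Phi)^2v.$$
Multiply by $v$, integrate by parts, and use (3.1):
$$-\frac12\frac d{ds}\|v\|^2\le-\frac\nu{\epsilon^2}\|\partial_\theta v\|^2+(A+A^2\nu)\|v\|^2+\int\Big(\frac{q+h}\epsilon-\frac{2h_*^2}\nu\Big)v^2 .$$
Fix $x$. Since $q+h$ has mean zero, we may replace $v^2$ in its integral by $(v-\langle v\rangle)(v+\langle v\rangle)$. Poincaré's inequality on $\mathbb T$ gives
$$\begin{aligned}\frac1\epsilon\int_{\mathbb T}(q+h)v^2\,d\theta&\le\frac{2(A+h_*)}\epsilon\|\partial_\theta v\|_{L^2(\mathbb T)}\|v\|_{L^2(\mathbb T)}\\&\le\frac\nu{\epsilon^2}\|\partial_\theta v\|^2_{L^2(\mathbb T)}+\frac{2A^2+2h_*^2}\nu\|v\|^2_{L^2(\mathbb T)}.\end{aligned}$$
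Gronwall's lemma proves the claim in the smooth case.

In general, mollify $F,\Phi,q,h,h_*$ in all variables at a scale $\eta$, keeping $\epsilon$ fixed. The difference $F^\eta\cdot\nabla\Phi^\eta-(F\cdot\nabla\Phi)^\eta$ tends to zero uniformly, because $F$ and $\Phi$ are Lipschitz. Thus the hypotheses hold with $A+o(1)$. Solutions converge pathwise as $\eta\to0$, so Fatou's lemma gives the bound. A second application of Fatou's lemma removes the restrictions on $\psi$. ∎

## 4. Nonsmooth averaging theory with phase noise

### 4.1 Near-identity transformations and the averaged system

For $m\ge1$, let $\mathcal B^m$ consist of the functions whose $x$-derivatives of orders $0,\dots,m-1$ are bounded and Lipschitz in $(x,\theta)$. We assume:

- **(A1)** $\epsilon f=\sum_{j=1}^r\epsilon^jf_j(x,\theta)+\epsilon^{r+1}f_{r+1}(x,\theta,\epsilon)$, where each $f_j$ is in $\mathcal B^1$, uniformly in $\epsilon$.
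- **(A2)** $f_j\in\mathcal B^{r-j}$ for $j\le r-2$. This condition is empty when $r=2$.

Define recursively
$$k_j=f_j+\sum_{i=1}^{j-1}Dw_{j-i}\,f_i,\qquad w_j=-\int_0^\theta k_j\,d\theta',\qquad g_j=\langle k_j\rangle.\tag{4.1}$$

- **(A3)** $g_1=\dots=g_{r-1}=0$.

By induction, $k_j$ and $w_j$ are periodic and belong to $\mathcal B^{r-j}$ for $j<r$. Moreover, $k_r=Dw_{r-1}f_1+\ell$ with $\ell\in\mathcal B^1$. Hence $g:=g_r$ is bounded and defined almost everywhere. The *averaged system*, understood in Filippov's sense, is
$$\frac{dz}{ds}=g(z).\tag{4.2}$$
For smooth $f$, this is the classical average. For $r=2$, integration by parts gives $g=\langle f_2+Df_1\int_0^\theta f_1\rangle$. Up to the normalization by factorials, this agrees almost everywhere with the lexicographic formula of [1].

Throughout this section, $\epsilon$ is small. Put
$$U=x+\sum_{j=1}^{r-2}\epsilon^jw_j .$$
The functions $U-x$, $DU-I$ and $\partial_\theta U$ are $O(\epsilon)$ in $\mathcal B^1$. Collecting powers of $\epsilon$ with (4.1) gives
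$$\mathcal DU=\epsilon^{-1}k_{r-1}+\ell+O(\epsilon)\quad\text{in }\mathcal B^1.\tag{4.3}$$
This transformation supplies the weights for Proposition 3.1.

**Lemma 4.1.** *Suppose (A1)–(A3) hold. Then $F$ and*
$$\Phi_0=(1+|U|^2)^{1/2}-\tfrac12\log\det DU$$
*satisfy (3.1) with $A=C$. For $p,\delta>0$, so do the field $(F(x,\theta),F(y,\theta))$ on $\mathbb R^{2n}$ and the weight*
$$\Phi_0(x,\theta)+\Phi_0(y,\theta)+p\Lambda,\qquad\Lambda=\tfrac12\log\big(\delta^2+|U(x,\theta)-U(y,\theta)|^2\big),$$
*with $A$ depending on $p$ but not on $\delta$.*

*Proof.* Almost everywhere, $\mathcal D(DU)=D(\mathcal DU)-DU\,DF$. Jacobi's formula and (4.3) give
$$\mathcal D\log\det DU+\operatorname{div}F=\epsilon^{-1}\operatorname{div}k_{r-1}+O(1).$$
Also,
$$\mathcal D(1+|U|^2)^{1/2}=\frac1\epsilon\,\frac{x\cdot k_{r-1}}{(1+|x|^2)^{1/2}}+O(1).$$
For the doubled system, $U(x,\theta)-U(y,\theta)=x-y+O(\epsilon|x-y|)$. Since (4.3) holds in Lipschitz norm,
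$$\mathcal D\Lambda=\frac1\epsilon\,\frac{(x-y)\cdot(k_{r-1}(x,\theta)-k_{r-1}(y,\theta))}{\delta^2+|x-y|^2}+O(1),$$
uniformly in $\delta$. In all three formulas, the coefficient of $\epsilon^{-1}$ is bounded and has mean zero by (A3). The bounds on $\partial_\theta U$ and $DU-I$ show that each weight has $\theta$-derivative $O(\epsilon)$. ∎

Let $\rho$ be a nonnegative mollifier in $x$, supported in $B_{\epsilon^2}$. Define
$$g^\epsilon=\rho*g,\qquad h^\epsilon=\rho*k_r-g^\epsilon .$$
Then $g^\epsilon(x)\in G^{\epsilon^2}(x)$, $|h^\epsilon|\le C$ and $\langle h^\epsilon\rangle=0$. For each $\epsilon$, the function $h^\epsilon$ is Lipschitz.

**Lemma 4.2.** *Suppose (A1)–(A3) hold and $0\le\nu\le1$. For every initial state, there is a process $Y=X+O(\epsilon)$ such that*
$$dY=\big(g^\epsilon(X)+h^\epsilon(X,\Theta)+O(\epsilon+\nu)\big)ds+\sqrt{2\nu}\,\sigma(X,\Theta)\,dW.\tag{4.4}$$
*The function $\sigma$ is bounded and Lipschitz in $x$, uniformly in $\theta,\epsilon,\nu$.*

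*Proof.* Let $Q=U+\epsilon^{r-1}\rho*w_{r-1}$, which is $C^1$. By (4.3),
$$\mathcal DQ=\epsilon^{-1}(k_{r-1}-\rho*k_{r-1})+\ell+(\rho*Dw_{r-1})f_1+O(\epsilon)=\rho*k_r+O(\epsilon).$$
By (2.2), $\mathcal L\hat Q=\mathcal DQ+(D\hat Q-DQ)F$. The Lipschitz constant of $DQ$ in $\theta$ is $O(\epsilon)$, so the last term is $O(\kappa\epsilon\cdot\epsilon^{1-r})=O(\nu)$. Apply Itô's formula to $Y=\hat Q(X,\Theta)$, and take $\sigma=\epsilon^{-1}\partial_\theta\hat Q$. ∎

**Lemma 4.3.** *Suppose (A1)–(A3) hold and $0<\nu\le1$. Fix $R,T>0$.*

*(i) For $S\le T$ and $V$ as in Proposition 3.1, with $C$ independent of $h$ and $h_*$,*
$$\int_{B_R}E\exp\Big(\int_0^SV(s,X_s(x),\Theta_s)\,ds\Big)dx\le e^{C/\nu}.$$

*(ii) Let $\gamma=1/(2r)$. There is a random variable $H$ with $\|H\|_2\le e^{C/\nu}$ such that*
$$\sup_{s\le T}|X_s(x)-X_s(y)|\le H|x-y|^\gamma\qquad\text{for all }x,y\in B_R.$$

*Proof.* For (i), apply Proposition 3.1 with $\Phi=\Phi_0$ and $\psi=e^{-\Phi_0}$. Then use the Cauchy–Schwarz inequality on $B_R\times\mathbb T$, recalling that $\theta_0$ is uniform.

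For (ii), fix $p>2r(n+1)$. Apply Proposition 3.1 to the doubled system of Lemma 4.1, with $V=0$ and $\psi=e^{-\Phi_0(x,\theta)-\Phi_0(y,\theta)}$. Letting $\delta\to0$, we obtain for any fixed ball $B'$
$$E\iint_{B'\times B'}\Big(\frac{|X_s(x)-X_s(y)|}{|x-y|}\Big)^pdx\,dy\le e^{C/\nu}.$$
Let $\bar X_b(x)$ be the average of $X_s$ over the ball of radius $b\le1$ about $x$. For $|x-y|\le b$ and $b'\in\{b,b/2\}$, Jensen's inequality gives
$$\|\bar X_b(x)-\bar X_{b'}(y)\|_p\le e^{C/\nu}b^{1-2n/p}\le e^{C/\nu}b^{1/2}.$$
Summing over dyadic radii yields $\|X_s(x)-X_s(y)\|_p\le e^{C/\nu}|x-y|^{1/2}$ on bounded sets.

By (4.4) and (2.1),
$$\|X_s(x)-X_{s'}(x)\|_p\le C\min\big(|s-s'|^{1/2}+\epsilon,\ \epsilon^{1-r}|s-s'|\big)\le C|s-s'|^{1/r}.$$
Kolmogorov's criterion in the variables $(s,x)$ proves (ii). ∎

### 4.2 Averaging and stability on the long time scale

Part (i) of Lemma 4.3 shows that the initial states with a wrong drift form a set of very small measure. Part (ii) shows that one badly behaved trajectory forces a whole ball of them. When $\epsilon\ll\nu$, the ball is too large to fit in the set.

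**Theorem 4.4 (Averaging).** *Suppose (A1)–(A3) hold, and fix $R,T,a>0$. There is $c>0$ such that, if $\epsilon\le c\nu$ and $\nu\le c$, the following event has probability at least $1-e^{-c/\nu}$. Every solution of (2.1) on $[0,T]$ that meets $B_R$ is an $a$-solution, and is uniformly within $a$ of a Filippov solution of (4.2).*

*Proof.* By Lemma 2.2, it suffices to obtain $8a$-solutions for every small $a$. We first treat solutions starting in $B_R$. By (4.4),
$$X_s(x)=x+\int_0^sg^\epsilon(X)+I_s(x)+M_s(x)+O(\epsilon+\nu),\tag{4.5}$$
where $I_s=\int_0^sh^\epsilon(X,\Theta)$ and $M_s=\sqrt{2\nu}\int_0^s\sigma(X,\Theta)\,dW$.

*Step 1: nearby initial states.* Apply Lemma 4.3(ii) on $B_{R+1}$ and use Markov's inequality. There is $C_1$ such that, for $\delta=e^{-C_1/\nu}$ and with probability at least $1-e^{-1/\nu}$,
$$\sup_s|X_s(x)-X_s(y)|\le e^{-1/\nu}\quad\text{whenever }x,y\in B_{R+1},\ |x-y|\le\delta.\tag{4.6}$$
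Put $L=nC_1+1$.

*Step 2: the oscillatory integral.* In Lemma 4.3(i), take $h$ to be plus or minus a component of $h^\epsilon$, and take $h_*$ constant. For each $S\le T$,
$$\int_{B_{R+1}}P\big(|I_S(x)|>a/2\big)dx\le2n\exp\Big(\frac C\nu-\frac a{2n\epsilon}\Big).$$
The path $I$ is $C$-Lipschitz, so a fixed finite grid of times controls its supremum. For small $\epsilon/\nu$, we conclude that
$$\int_{B_{R+1}}P\big(\sup_s|I_s(x)|>a\big)dx\le Ce^{-L/\nu}.\tag{4.7}$$

*Step 3: the martingale.* Fix $b>0$, to be chosen below, and partition $[0,T]$ into intervals of a small fixed length. By (2.3) and (4.4), this length can be chosen so that, for each $x$, the path $X(x)$ oscillates by at most $2b$ on every interval, except with probability $Ce^{-L/\nu}$.

When this oscillation bound holds, $X(x)$ is uniformly within $3b$ of a member of a finite deterministic family of step functions $\zeta_1,\dots,\zeta_N$. The family can be chosen independently of $\epsilon$, $\nu$ and $x\in B_{R+1}$. Put
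$$M^i=\sqrt{2\nu}\int\sigma(\zeta_i,\Theta)\,dW,\qquad\Omega_0=\Big\{\max_i\sup_s|M^i_s|\le a\Big\}.$$
By (2.3), $P(\Omega_0^c)\le Ce^{-c/\nu}$.

On the event that $X(x)$ stays within $3b$ of $\zeta_i$, we have
$$M(x)-M^i=\sqrt{2\nu}\int\big(\sigma(X,\Theta)-\sigma(\zeta_i,\Theta)\big)\mathbf 1_{\{|X-\zeta_i|\le3b\}}\,dW.$$
The integrand is bounded by $3b\operatorname{Lip}_x(\sigma)$. Choose $b$ so small that, by (2.3), the supremum of the right side exceeds $a$ with probability at most $2ne^{-L/\nu}$. Summing over $i$ gives
$$P\big(\Omega_0\cap\{\sup_s|M_s(x)|>2a\}\big)\le Ce^{-L/\nu}.\tag{4.8}$$

*Step 4: all initial states.* Let $\mathcal N$ be the random set of $x\in B_{R+1}$ with $\sup|I(x)|>a$ or $\sup|M(x)|>2a$. Here we use the jointly measurable version of $M$ given by (4.4). By (4.7) and (4.8), its Lebesgue measure satisfies $E[\mathbf 1_{\Omega_0}|\mathcal N|]\le Ce^{-L/\nu}$. Our choice of $L$ gives
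$$P\big(\Omega_0\cap\{|\mathcal N|\ge|B_\delta|\}\big)\le Ce^{-1/\nu}.$$
Thus, with probability at least $1-Ce^{-c/\nu}$, estimate (4.6) holds and each $x\in B_R$ is within $\delta$ of some $y\in B_{R+1}\setminus\mathcal N$.

For small $\nu$, the velocity $v(s)=g^\epsilon(X_s(y))$ belongs to $G^a(X_s(x))$. Equations (4.5) and (4.6) give $|X_s(x)-x-\int_0^sv|\le4a$. Hence $X(x)$ is an $8a$-solution. Decreasing $c$ absorbs the prefactor in the probability bound.

*Step 5: solutions that meet the ball later.* Assume $8a\le1$, and put $R_1=T\|g\|_{L^\infty}+1$. Apply the preceding steps to $B_{R+R_1}$. On this ball, $|X_s(x)-x|\le R_1$. For $y\in B_R$, the map $x\mapsto y+x-X_s(x)$ therefore has a fixed point, by Brouwer's theorem. By uniqueness of solutions, the solution through $y$ at time $s$ starts in $B_{R+R_1}$. ∎

Because one event covers all trajectories, the noise can be sampled once and reused. The *replayed system* is (1.1) with one sample of $\theta$ on $[0,\epsilon^{-r})$, extended periodically. It is an ordinary differential equation of period one in slow time. Drawing the sample requires no knowledge of $f$, although the set of good samples depends on $f$.

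Let $\mathcal A$ be compact, and let $|x|_{\mathcal A}$ be the distance to it. We express asymptotic stability of (4.2) as follows: for some $R>0$ and some continuous function $\beta$ of class $\mathcal{KL}$, every Filippov solution with $|z(0)|_{\mathcal A}\le R$ satisfies
$$|z(s)|_{\mathcal A}\le\beta(|z(0)|_{\mathcal A},s),\qquad s\ge0.\tag{4.9}$$

**Theorem 4.5 (Practical stability).** *Suppose (A1)–(A3) and (4.9) hold. Fix $0<R'<R$ and $a>0$. There is $c>0$ such that, if $\epsilon\le c\nu$ and $\nu\le c$, then with probability at least $1-e^{-c/\nu}$ the replayed system satisfies*
$$|X_s|_{\mathcal A}\le\beta(|X_{s_0}|_{\mathcal A},s-s_0)+a$$
*for all $s\ge s_0$ and all solutions with $|X_{s_0}|_{\mathcal A}\le R'$.*

*Proof.* We use the iteration argument of [14]. Choose $d>0$ with
$$R'+d\le R,\qquad 2d\le R',\qquad\beta(3d,0)+d\le a.$$
Choose $S>0$ with $\beta(R,S)\le d$. Then choose $d'\in(0,d]$ so that $\beta(y+d',s)+d'\le\beta(y,s)+a$ for $y\le R'$ and $s\le S$.

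By Lemma 2.2, there is $\alpha\in(0,1]$ such that every $\alpha$-solution of duration $S$ starting in $\{|x|_{\mathcal A}\le R'\}$ is within $d'$ of a Filippov solution. Apply Theorem 4.4 with $T=1$, accuracy $\alpha/(S+2)$, and a ball containing $\{|x|_{\mathcal A}\le R'+S\|g\|_{L^\infty}+1\}$.

An interval of length $S$ meets at most $S+2$ periods. Induction over these periods shows that each solution under consideration stays in the ball and is an $\alpha$-solution on $[s_0,s_0+S]$. The required estimate follows on this interval, and $|X_{s_0+S}|_{\mathcal A}\le2d$. Repeating the argument gives $|X_s|_{\mathcal A}\le\beta(3d,0)+d\le a$ at all later times. ∎

For an error bound, we add a condition that makes Filippov solutions unique forward in time [8].

- **(A4)** There is $L_0\ge0$ with $(g(x)-g(y))\cdot(x-y)\le L_0|x-y|^2$ for almost all $x,y$.

**Theorem 4.6 (Error bound).** *Suppose (A1)–(A4) hold and $0\le\nu\le1$. Fix $T>0$, and let $z$ be the Filippov solution starting at $x_0$. For all small $\epsilon$,*
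$$\sup_{s\le T}\|X_s(x_0)-z(s)\|_2\le C\Big(\sqrt\nu+\frac\epsilon{\epsilon+\nu}\Big).\tag{4.10}$$

*Proof.* The left side is bounded by Lemma 4.2, so we may assume $\nu\ge\epsilon$. By Lemma 4.3(ii), we can choose $\delta=e^{-C/\nu}\le\nu$ so that moving the initial state by at most $\delta$ changes $X_s$ by at most $\nu$ in $L^2$. It therefore suffices to start $X$ at an independent uniform point of $x_0+B_\delta$. Put $e_s=X_s-z(s)$.

By (A4), for almost every $x'$ and all $\zeta\in G(z)$, we have $(g(x')-\zeta)\cdot(x'-z)\le L_0|x'-z|^2$. Convolving gives
$$e\cdot(g^\epsilon(X)-\dot z)\le C|e|^2+C\epsilon^2.$$
Apply Itô's formula to $|Y-z|^2$, using (4.4) and $\epsilon\le\nu$:
$$E|e_S|^2\le C\nu+C\int_0^SE|e_s|^2ds+4E\int_0^Se_s\cdot h^\epsilon(X_s,\Theta_s)\,ds.\tag{4.11}$$

Now use Lemma 4.3(i) with
$$h=\frac\nu\epsilon(x-z(s))\cdot h^\epsilon(x,\theta),\qquad h_*=\frac{C\nu}\epsilon|x-z(s)|.$$
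To make these functions bounded, project $x-z(s)$ onto a ball that $e$ cannot leave before time $T$. Such a ball exists because $F$ is bounded. Jensen's inequality gives
$$\frac\nu{\epsilon^2}E\int_0^S\big(e\cdot h^\epsilon-C|e|^2\big)ds\le\log\frac{e^{C/\nu}}{|B_\delta|}\le\frac C\nu.$$
Insert this in (4.11). Gronwall's lemma yields $E|e_S|^2\le C(\nu+\epsilon^2/\nu^2)$. ∎

### 4.3 An example and the exact range of validity

Let $u(\varphi)=(\cos\varphi,-\sin2\varphi)$. On $\mathbb R^2$, put
$$J(x)=\chi(x)\big(|x_1|+\tfrac12x_2^2\big),$$
where $\chi\ge0$ is smooth, compactly supported, and equal to one on $B_1$. Consider
$$\dot x=\epsilon\,u\big(\theta+\epsilon^{r-2}J(x)\big),\qquad\dot x_3=\epsilon\cos\theta.\tag{4.12}$$

We compute the average of the planar part. For $r=2$, formula (4.1) gives
$$k_2=-\big(u(\theta+J)-u(J)\big)\big(\nabla J\cdot u(\theta+J)\big).$$
For $r\ge3$, we have $f_1=u$, $f_{r-1}=Ju'$ and $\langle f_r\rangle=0$, and the intermediate coefficients vanish. Thus
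$$k_r=f_r-(u(\theta)-u(0))(\nabla J\cdot u(\theta)).$$
In both cases (A1)–(A3) hold, and $\langle uu^{\mathsf T}\rangle=\frac12I$ gives $g=(-\frac12\nabla J,0)$. Since $J$ is semiconvex, (A4) holds too. The only Filippov solution from the origin is $z\equiv0$.

**Proposition 4.7.** *Start (4.12) at the origin, with $\theta_0$ either fixed or uniform. Fix $T>0$, and put $m=\sup_{s\le T}\|(X^1_s,X^2_s)\|_2$. For all small $\epsilon$:*

*(i) if $0\le\nu\le1$, then $m+\sqrt{\epsilon+\nu}\ge c\,\epsilon/(\epsilon+\nu)$;*

*(ii) if $0\le\kappa\le1$, then $X^3_T=N+O(\epsilon)$, where $c\sqrt\nu\le\|N\|_2\le\|N\|_4\le C\sqrt\nu$.*

The proof is in Appendix A.

**Theorem 4.8 (Sharpness).** *Fix $r\ge2$ and a function $\kappa(\epsilon)\in[0,1]$. The following statements about the limit $\epsilon\to0$ are equivalent.*

*(a) $\kappa/\epsilon^{r-1}\to\infty$ and $\kappa/\epsilon^{r-2}\to0$.*

*(b) In every dimension, for every system satisfying (A1)–(A3) and every $x_0$ and $T$, the uniform distance on $[0,T]$ from $X(x_0)$ to the set of Filippov solutions starting at $x_0$ tends to zero in probability.*

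*Moreover, system (4.12), started at the origin, satisfies the reverse of (4.10) with a different positive constant, for all $0\le\nu\le1$ and all small $\epsilon$.*

*Proof.* Theorem 4.4 and Lemma 2.2 show that (a) implies (b).

If (a) fails, then along a sequence either $\nu$ is bounded away from zero or $\nu/\epsilon$ is bounded. In the first case, Proposition 4.7(ii) and the Paley–Zygmund inequality show that $X^3_T$ does not tend to zero in probability. In the second case, Proposition 4.7(i) gives $m\ge c$. Fourth moments are bounded by Lemma 4.2, so the same inequality gives
$$P\Big(\sup_{s\le T}|(X^1_s,X^2_s)|\ge c'\Big)\ge c'\tag{4.13}$$
for some $c'>0$. In both cases (b) fails.

Finally, let $\mathcal E$ be the left side of (4.10) for this system. The two parts of Proposition 4.7 give
$$C(\mathcal E+\sqrt\epsilon)\ge\sqrt\nu+\frac{\epsilon}{\epsilon+\nu}.$$
The right side is at least $c\epsilon^{1/3}$, so the term $\sqrt\epsilon$ can be absorbed. ∎

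**Remark 4.9.** For $r=2$ and $\kappa=0$, the planar part of (4.12) is periodic, continuous and piecewise smooth. The origin is asymptotically stable for its Filippov average, but (4.13) shows that it is not practically stable. Hence the general second-order stability transfer suggested in [1, Section 4.2] needs an additional hypothesis. The example does not contradict the estimates of [1] for $t=O(1/\epsilon)$, and it does not concern their scalar laws.

### 4.4 Summary of the noise regimes

The last column gives the worst-case order of the error under (A1)–(A4).

| Phase noise | Filippov averaging of order $r$ | Error |
|---|---|---|
| $\kappa=O(\epsilon^{r-1})$, including $\kappa=0$ | can fail through an extra drift | $1$ |
| $\epsilon^{r-1}\ll\kappa\le\epsilon^{r-4/3}$ | valid | $\epsilon^{r-1}/\kappa$ |
| $\epsilon^{r-4/3}\le\kappa\ll\epsilon^{r-2}$ | valid | $(\kappa\epsilon^{2-r})^{1/2}$ |
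| $c\epsilon^{r-2}\le\kappa\le\epsilon^{r-2}$ | can fail through diffusion | $1$ |

At every order $r$, the smallest worst-case error is of order $\epsilon^{1/3}$.

## 5. Nonsmooth extremum seeking systems

Consider the bounded-update law, of the type introduced in [19],
$$\frac{dx}{ds}=\sqrt\omega\,u\big(\theta(\omega s)+J(x)\big),\qquad x\in\mathbb R^n.\tag{5.1}$$
Here $u$ is smooth and periodic, with $\langle u\rangle=0$ and $\langle uu^{\mathsf T}\rangle=\frac12I$. Unit sinusoids with distinct positive integer frequencies are one choice. For $n=1$ and $u=\sin$, this is Law 2 of [1].

System (5.1) has the form (2.1) with $r=2$, $\epsilon=\omega^{-1/2}$ and $\nu=\kappa$. By the computation in Section 4.3, its averaged system is
$$\dot z\in-\tfrac12\partial_CJ(z).\tag{5.2}$$

**Theorem 5.1.**

*(i) Let $J$ be locally Lipschitz, and let $\mathcal A$ satisfy (4.9) for (5.2). Then the conclusion of Theorem 4.5 holds for the replayed law (5.1) when $\kappa$ and $1/(\kappa\sqrt\omega)$ are small enough. If $J$ is convex with a nonempty compact set $\mathcal A$ of minimizers, this applies for every $R$.*

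*(ii) Let $J$ be convex and globally Lipschitz, and take $\kappa=\omega^{-1/3}$. Solutions of (5.1) and (5.2) with the same initial state satisfy*
$$\sup_{s\le T}\|x(s)-z(s)\|_2=O(\omega^{-1/6}).$$

*(iii) Let $J=|x_1|+\frac12x_2^2$ and $u(\varphi)=(\cos\varphi,-\sin2\varphi)$. For every $\lambda\ge0$ there is $c>0$ with the following property. If $\omega$ is large and $\kappa\sqrt\omega\le\lambda$, the solution starting at the minimizer reaches distance $c$ from it by time one, with probability at least $c$.*

*Proof.* For (i), replace $J$ by a globally Lipschitz function that agrees with it on $\{|x|_{\mathcal A}\le\beta(R,0)+a+1\}$. Condition (4.9) is unchanged, and Theorem 4.5 applies. The resulting trajectories stay in this set, so they solve the original system. In the convex case,
$$\frac d{ds}|z|_{\mathcal A}^2\le-\big(J(z)-\min J\big)$$
almost everywhere, which gives (4.9) for every $R$.

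For (ii), convexity gives (A4). Apply Theorem 4.6 with $\nu=\epsilon^{2/3}$.

Part (iii) is (4.13), since the cutoff $\chi$ has no effect before the solution leaves $B_1$. ∎

## 6. Conclusion

Under (A1)–(A3), Filippov averaging of order $r$ holds for all systems exactly when $\epsilon^{r-1}\ll\kappa\ll\epsilon^{r-2}$. The lower bound makes the noise strong enough to remove the correlation between phase and state at a kink. The upper bound makes it vanish in the limit. In this range, the second-order formula of [1] describes the long-time dynamics and can be used for stability analysis without a crossing hypothesis. When the averaged system has several Filippov solutions, our results do not determine which ones the noise selects.

## Appendix A. Proof of Proposition 4.7

### A.1 The planar part

In this subsection $X=(X^1,X^2)$. Put $\varphi=\Theta+\epsilon^{r-2}J(X)$ and $j=\epsilon^{r-1}\frac d{ds}J(X)$. The process $j$ is bounded. For almost every $s$,
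$$j=\operatorname{sign}(X^1)\cos\varphi+O(|X|).$$
Let $p(\varphi)=(\sin\varphi,\frac12\cos2\varphi)$, so that $p'=u$. Define $Y=X-\epsilon\hat p(\varphi)$ and $\xi=Y^1/\epsilon$. Itô's formula and (2.2) give
$$d\varphi=\epsilon^{-r}ds+\epsilon^{-1}\big(j\,ds+\sqrt{2\nu}\,dW\big),\qquad dY=-\hat u(\varphi)\big(j\,ds+\sqrt{2\nu}\,dW\big).\tag{A.1}$$
Set $\eta=\sqrt{\epsilon+\nu}$. Then $\kappa\le\eta$ and $\hat u=u+O(\eta)$.

*Step 1: averaging at fixed $\xi$.* Let $a(\xi)$ be bounded, with two bounded continuous derivatives. Let $b(\varphi)$ be continuous, with $|b|\le|\cos\varphi|$. We claim that
$$E\int_0^T\operatorname{sign}(X^1)\,a(\xi)b(\varphi)\,ds=E\int_0^Ta(\xi)\big\langle\operatorname{sign}(\xi+\sin)\,b\big\rangle ds+O(\eta).\tag{A.2}$$

First consider $h=\varsigma((\xi+\sin\varphi)/\eta)\,a(\xi)b(\varphi)$, where $\varsigma$ is smooth and $\varsigma'$ has compact support. The substitution $y=\sin\varphi$ gives
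$$\int_{\mathbb T}\mathbf 1_{\{|\xi+\sin\varphi|\le C\eta\}}|\cos\varphi|\,d\varphi=O(\eta).\tag{A.3}$$
Consequently, both $|\partial_\xi h|$ and $\int_{\mathbb T}|\partial_\xi^2h|\,d\varphi$ are $O(1/\eta)$.

Let $K=\int_0^\varphi(h-\langle h\rangle)$. Then $\hat K$ is bounded, and its derivatives $\hat K_\xi,\hat K_\varphi,\hat K_{\xi\xi},\hat K_{\xi\varphi}$ are $O(1/\eta)$. By (A.1) and (2.2), the drift of $\epsilon^r\hat K(\xi,\varphi)$ is
$$h-\langle h\rangle+O\big((\epsilon^{r-1}+\kappa)/\eta\big)=h-\langle h\rangle+O(\eta).$$
Thus $E\int_0^T(h-\langle h\rangle)\,ds=O(\eta)$.

Choose $\varsigma$ with $|\varsigma|\le1$, equal to the sign function outside $[-1,1]$. Since $|X^1/\epsilon-\xi-\sin\varphi|\le\eta$,
$$\big|\operatorname{sign}X^1-\varsigma((\xi+\sin\varphi)/\eta)\big|\le\varsigma_0((\xi+\sin\varphi)/\eta),$$
where $\varsigma_0\ge0$ is smooth, compactly supported, and equal to $2$ on $[-1,1]$. Apply the preceding estimate also to $\varsigma_0$, with $a=1$ and $b=|\cos|$. By (A.3), both smoothing errors are $O(\eta)$. This proves (A.2).

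*Step 2: drift along the kink.* Direct integration gives
$$\big\langle\operatorname{sign}(\xi+\sin\varphi)\cos\varphi\sin2\varphi\big\rangle=\frac2\pi\int_{-1}^1\operatorname{sign}(\xi+y)\,y\sqrt{1-y^2}\,dy=\frac4{3\pi}(1-\xi^2)_+^{3/2}.$$
By (A.1) and (A.2),
$$E(Y^2_T-Y^2_0)=\frac4{3\pi}E\int_0^T(1-\xi^2)_+^{3/2}ds+O(\eta+m).$$
The left side is at most $m+C\epsilon$. Hence the expected occupation time $\tau=E\int_0^T\mathbf 1_{\{|\xi|\le1/2\}}ds$ satisfies
$$\tau\le C(\eta+m).\tag{A.4}$$

*Step 3: time spent near the kink.* The function
$$S(\xi)=\big\langle\operatorname{sign}(\xi+\sin\varphi)\cos^2\varphi\big\rangle$$
is odd and nondecreasing, and $S(1/2)>0$. Choose a smooth, even, convex $\Gamma\ge0$ with $\Gamma'=\operatorname{sign}$ outside $[-\frac12,\frac12]$. Apply Itô's formula to $\epsilon\Gamma(\xi)$, and use (A.2) with $a=\Gamma'$. Since $|\xi_0|\le1$,
$$-C\epsilon\le-E\int_0^T\Gamma'(\xi)S(\xi)\,ds+\frac{C\nu}\epsilon\,\tau+C(\eta+m).$$
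The expectation on the right is at least $S(1/2)(T-\tau)$. Together with (A.4), this gives
$$cT\le C(1+\nu/\epsilon)(\eta+m),$$
which proves (i).

### A.2 The third coordinate

Let $b=\widehat{\cos}$, so that $b(\theta)=(\cos\theta+\kappa\sin\theta)/(1+\kappa^2)$. By (2.2),
$$X^3_T=N+O(\epsilon),\qquad N=-\sqrt{2\nu}\int_0^Tb(\Theta)\,dW.$$
The function $b^2$ is the sum of the constant $1/(2+2\kappa^2)\ge1/4$ and a second harmonic. Since
$$E\big[e^{2i\Theta_s}\mid\theta_0\big]=e^{2i\theta_0}\exp\big((2i-4\kappa)\epsilon^{-r}s\big),$$
the harmonic contributes $O(\epsilon^r)$ to $E\int_0^Tb(\Theta)^2ds$. Thus $EN^2\ge c\nu$. The Burkholder–Davis–Gundy inequality gives $EN^4\le C\nu^2$, which proves (ii). ∎
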